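# Optimal rates for estimating sufficient reductions in abundant high-dimensional regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Forzani and Rothman (2012) bounded the error of weighted inverse regression estimators of a sufficient reduction. We show that calibrating on a second half of the sample never worsens the order of their bound, and in well-conditioned regressions divides its remainder by the square root of the signal rate. Two error moments suffice. For normal errors we characterize the minimax rate over every class of well-conditioned error covariance matrices. We evaluate it for every linear covariance structure, in all alignments of sample size, dimension and signal. The same formula holds for linear structures on the inverse covariance, under a sample size condition.

## 1. Introduction

Sufficient dimension reduction replaces predictors $X\in\mathbb R^p$ by a function $R(X)\in\mathbb R^d$ that retains their information about a response $Y$ [Li (1991), Cook (2007)]. When $p$ exceeds the sample size $n$, most theory assumes sparsity. Cook, Forzani and Rothman (2012), hereafter CFR, studied instead *abundant* regressions, in which a signal rate $h$ grows with $p$. Their main result (CFR, Proposition 5.1) concerns an estimator $\widehat R$ built from a weight matrix $\widehat W$. At a new observation $X_N$,

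$$\widehat R(X_N)-R(X_N)=\nu+O_p(\kappa)+O_p(\psi)+O_p(\omega),\qquad \kappa=\{p/(nh)\}^{1/2}.\tag{1.1}$$

Here $\nu$ is the population error due to the choice of weights, $\psi$ is defined in Section 4, and $\omega$ is the spectral-norm error of $\widehat W$. CFR called $\kappa^{-1}$ the oracle rate and suggested that their family may be unable to exceed it.

Later work on abundance has treated prediction in forward regressions [Cook, Forzani and Rothman (2013), Cook and Forzani (2019)]. Bing and Wegkamp (2023) obtained nearly minimax rates for classification in latent factor models. The condition $p=o(nh^2)$, which appears below, is familiar from the two-class independence rule [Fan and Fan (2008)]. Kereta and Klock (2021) bounded the error of the sample precision matrix in fixed directions. To our knowledge, the optimal form of (1.1), and its dependence on what is known about the error covariance $\Delta$, have not been determined.

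We improve (1.1) in three steps. First, we give an estimator whose remainder is $O_p\{(\kappa+\omega)/\sqrt h\}$ in well-conditioned regressions, under weaker assumptions. Second, with normal errors and $\Delta$ in an arbitrary well-conditioned class, we show that the minimax squared error has order

$$\min\Big\{1,\ \frac{p}{nh^2}+\frac1{nh}+\frac{\omega_*^2}{h}\Big\}.$$

Here $\omega_*$ is the minimax error for estimating $\Delta^{-1}v$, for a single known unit vector $v$, from a sample of size comparable to $n$. Third, we evaluate $\omega_*$ for linear structures. In an abundant regression with diagonal or banded errors, for example, the optimal error is of order $(np)^{-1/2}$, whereas $\kappa\asymp n^{-1/2}$.

Sections 2–4 give the model, the estimator and the standing conditions. The results are in Sections 5 and 6, and Section 7 discusses their limits. All proofs are in the Appendix.

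We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $A^+$ for the Moore–Penrose inverse, and $e_k$ for a standard basis vector. Symmetric matrices are compared in the positive semidefinite order.

## 2. Model

As in CFR, we condition on the responses and assume

$$X_i=\mu+\Gamma\xi_i+\varepsilon_i,\tag{2.1}$$

where $\Gamma\in\mathbb R^{p\times d}$ has rank $d$, $\xi_i=\xi(Y_i)\in\mathbb R^d$, and the errors are independent with mean $0$ and covariance $\Delta>0$. The new observation follows the same model. The reduction is

$$R(x)=(\Gamma^T\Delta^{-1}\Gamma)^{-1}\Gamma^T\Delta^{-1}(x-\mu).$$

For a population weight matrix $W>0$, define $R_W$ by replacing $\Delta^{-1}$ with $W$. Then $\nu=R_W(X_N)-R(X_N)$.

It is convenient to call the sample size $2n$ and to divide the sample into halves $k=1,2$. Let $\mathbb X_k$ and $\Xi_k$ have rows $X_i^T$ and $\xi_i^T$ from half $k$. The user selects basis functions $f(Y)\in\mathbb R^r$, with $r\ge d$ fixed. Let $\mathbb F_k\in\mathbb R^{n\times r}$ contain their values in half $k$, centered and orthonormalized so that $\mathbb F_k^T1_n=0$ and $\mathbb F_k^T\mathbb F_k=I_r$. Put

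$$b_k=n^{-1/2}\Xi_k^T\mathbb F_k\in\mathbb R^{d\times r}.$$

We assume that $b_2$ has rank $d$ and impose the centering and scaling of CFR on the second half: there $\bar\xi=0$, and $b_2b_2^T=I_d$. This only fixes affine coordinates for the reduction. The matrix $V=b_2^T$ has orthonormal columns, so $VR$ is an isometric copy of $R$. We estimate this copy, which does not depend on the remaining choice of rotation in (2.1).

## 3. Estimation

The standardized coefficient matrix from half $k$ is

$$\widehat B_k=n^{-1/2}\mathbb X_k^T\mathbb F_k=\Gamma b_k+N_k.$$

The columns of $N_k$ are uncorrelated, with mean $0$ and covariance $\Delta/n$.

Let $\widehat W$ be a symmetric weight matrix computed without the second half or $X_N$. Set $U=\widehat W\widehat B_1$ and $\widehat C=U^T\widehat B_2$, and let $\widehat C_d$ be a best rank-$d$ approximation to $\widehat C$ from its singular value decomposition. The *calibrated estimator* is

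$$\widetilde R(x)=\widehat C_d^{+}U^T(x-\bar X_2).\tag{3.1}$$

If the same observations served as both halves, (3.1) would be the CFR estimator up to an isometry. For fixed weights, $\widehat C$ would then have bias $n^{-1}\operatorname{tr}(W\Delta)I_r$. Independence of the halves removes this bias. The device is that of split-sample instrumental variables [Angrist and Krueger (1995)].

## 4. Universal context

Let $\rho=W^{1/2}\Delta W^{1/2}$. Throughout we assume, for a fixed $K\ge2$, that:

- **(U.1)** the eigenvalues of $\Gamma^TW\Gamma/h$ lie in $[K^{-1},K]$;
- **(U.2)** the singular values of $b_1$ lie in $[K^{-1},K]$;
- **(U.3)** $\|\rho\|\le Kh$ and $\|\xi_N\|\le K$.

These correspond to the signal, rank and stability conditions of CFR. They do not require $\xi$ to be linear in $f$. Unless stated otherwise, the positive constants $c,C$ depend only on $K$ and $r$. Define

$$\psi=\frac{\|\rho\|_F}{h\sqrt n},\qquad \lambda=\Big(\frac{\|\rho\|}{h}\Big)^{1/2},\qquad \bar\kappa=\Big(\frac{\operatorname{tr}\rho}{nh}\Big)^{1/2}.$$

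CFR also assume $\kappa=O(1)$, $\operatorname{tr}\rho=O(p)$ and a fourth-moment bound. We do not impose these conditions.

## 5. $\widehat W$ converging in spectral norm or in mean square

Let $S=W^{-1/2}(\widehat W-W)W^{-1/2}$. Result (1.1) requires both $\|S\|=O_p(\omega)$ and $\|\mathrm E S^2\|=O(\omega^2)$. Each case below uses only one of them.

**Proposition 5.1.** *Let $\eta=\psi+\lambda\{n^{-1/2}+\omega(1+\bar\kappa)\}$. Assume that $\omega\to0$, $\eta\to0$, and either*

*(a) $\|S\|=O_p(\omega)$ and $\omega\bar\kappa\to0$, or*

*(b) $\|\mathrm E S^2\|=O(\omega^2)$ and $\widehat W$ is independent of $\widehat B_1$.*

*Then*

$$\widetilde R(X_N)-VR(X_N)=V\nu+O_p(\eta).$$

Under the conditions of CFR, $\bar\kappa=O(\kappa)=O(1)$, $\lambda=O(1)$ and $\lambda n^{-1/2}\le\bar\kappa$. Hence case (a) applies whenever the remainder in (1.1) tends to zero, and $\eta=O(\kappa+\psi+\omega)$. If $\|\rho\|=O(1)$ and, as in CFR, $h=O(p)$, then

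$$\eta=O\{(\kappa+\omega)/\sqrt h\}.$$

This gain applies to every weight estimator covered by (1.1), including SPICE.

The range of consistency also widens. Take $\widehat W=W=I_p$ and $\|\Delta\|=O(1)$, so that $\nu=O_p(h^{-1/2})$. Then $\widetilde R$ is consistent when $h\to\infty$ and $p=o(nh^2)$, whereas (1.1) needs $p=o(nh)$. If $h\asymp p$, the error is $O_p(p^{-1/2})$ even when $n$ is fixed.

## 6. Normal errors and $\xi=\beta f$

We now assume that the errors are normal and that $\xi_i=\beta f(Y_i)$ up to an additive constant. The design is fixed, with $\sum_{i\le2n}\|\xi_i\|^2\le Kn$ and $n\ge r+2$. We take $W=\Delta^{-1}$ in (U.1) and allow any $h\ge1$.

### 6.1. Arbitrary covariance classes

Let $\mathcal D$ be any nonempty set of covariance matrices with eigenvalues in $[K^{-1},K]$. Define

$$\mathcal R(\mathcal D)=\inf_{\widehat R}\ \sup\ \mathrm E\min\{1,\|\widehat R(X_N)-VR(X_N)\|^2\}.$$

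The infimum is over all affine maps $\widehat R$ whose coefficients are measurable functions of the data. The supremum is over $\Delta\in\mathcal D$ and all $\mu,\Gamma,\xi_N$ allowed by Section 4. For independent $z_i\sim N(0,\Delta)$, let

$$\omega_*^2(m)=\sup_{\|v\|=1}\ \inf_{\hat u}\ \sup_{\Delta\in\mathcal D}\mathrm E\|\hat u(z_1,\dots,z_m)-\Delta^{-1}v\|^2,$$

and put

$$\eta_*^2(m)=\min\Big\{1,\ \frac p{nh^2}+\frac1{nh}+\frac{\omega_*^2(m)}h\Big\}.$$

**Proposition 6.1.** *For every $\mathcal D$, $n$, $p$ and $h$,*

$$c\,\eta_*^2(3n)\le\mathcal R(\mathcal D)\le C\,\eta_*^2(n-r-1).$$

*The lower bound holds when $\beta$ is known. The upper bound is attained by an estimator of the form (3.1) that does not use $\beta$.*

The three terms are the costs of not knowing $\Gamma$, $\mu$ and $\Delta$. The last involves one direction at a time, so consistency in spectral norm is unnecessary.

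### 6.2. Linear structures

Let $\mathcal L$ be any linear space of symmetric $p\times p$ matrices, with Frobenius-orthonormal basis $L_1,\dots,L_q$. Define

$$\sigma^2=\Big\|\sum_{j=1}^qL_j^2\Big\|.$$

This number does not depend on the basis. It is the variance parameter of the standard Gaussian matrix in $\mathcal L$ [Tropp (2012)].

For $0<\delta\le K-1$, consider the covariance matrices with eigenvalues in $[(1+\delta)^{-1},1+\delta]$. Let $\mathcal D_+(\mathcal L,\delta)$ consist of those with $\Delta-I_p\in\mathcal L$, and $\mathcal D_-(\mathcal L,\delta)$ of those with $\Delta^{-1}-I_p\in\mathcal L$. The former are linear covariance models [Anderson (1973)]. The latter include Gaussian graphical models.

**Proposition 6.2.** *For every $\mathcal L,\delta,n,p$ and $h$, with constants depending only on $K$ and $r$,*

$$\mathcal R(\mathcal D_+)\asymp\min\Big\{1,\ \frac p{nh^2}+\frac1{nh}+\frac1h\min\Big(\delta^2,\frac{\sigma^2}n\Big)\Big\}.\tag{6.1}$$

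*The same lower bound always holds for $\mathcal D_-$. The same upper bound holds for $\mathcal D_-$ when $n\ge C(1+\sigma^2)\log(2p)$, and otherwise holds with an extra factor $\log(2p)$.*

The lower bound is delicate when $p$ is large relative to $n$. A Gaussian prior of the required scale can have spectral norm too large by a factor of order $\sqrt{\log p}$, and so fall outside the parameter set. The next lemma supplies a prior that stays inside at no logarithmic cost.

**Lemma 6.1.** *For $\mathcal L\ne\{0\}$, let $\pi$ be the density on $\mathcal L$ proportional to*

$$\exp(-18\sigma^2\|Z\|_F^2)\,\det(I_p-Z^2)^4\,1\{\|Z\|<1\}.$$

*Then $\int(\partial_H\pi)^2/\pi\le(36\sigma^2+16)\|H\|_F^2$ for every $H\in\mathcal L$, where $\partial_H$ is the derivative in direction $H$.*

This form of density, and the use of a matrix-weighted Poincaré inequality to bound its mean resolvent, come from the proof of the Matrix Spencer conjecture by Akbas and Sra (2026); see also Bansal and Kook (2026). We apply their method to the Kronecker square of the resolvent, which controls Fisher information.

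### 6.3. Examples

The table evaluates (6.1) for $h\asymp p$ and $\delta\asymp1$. In every row $\kappa\asymp n^{-1/2}$.

| Structure of $\Delta$ | $\sigma^2$ | Order of $\mathcal R^{1/2}$ |
|---|---|---|
| Diagonal | $1$ | $(np)^{-1/2}$ |
| Known graph of maximum degree $k\ge1$ | $1+k/2$ | $\{\min(k,n)/(np)\}^{1/2}$ |
| Toeplitz | $\asymp\log p$ | $\{\min(\log p,n)/(np)\}^{1/2}$ |
| Unrestricted | $(p+1)/2$ | $\max(n,p)^{-1/2}$ |

For unrestricted $\Delta$ and $p\le n$, (6.1) has order $\kappa^2$ for every $h$. Thus the rate in CFR's Proposition 6.2 is optimal. Their rate for diagonal $\Delta$ is not optimal when $h\to\infty$. One of their simulations has tridiagonal $\Delta^{-1}$, $h\asymp p$ and $n=p/2$. The optimal error there is of order $n^{-1}$, while their best guarantee is $n^{-1/2}$.

The method also covers correlations that decay along an ordering, such as wavelength. Let $\Delta^{(k)}$ retain the entries of $\Delta$ with $|i-j|\le k$ and set the others to zero.

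**Corollary 6.1.** *Fix $\alpha>0$. Let $\mathcal D$ consist of the matrices with eigenvalues in $[1/2,2]$ and $\|\Delta-\Delta^{(k)}\|\le k^{-\alpha}$ for $k=1,2,4,\dots$. If $p>6n$, then, with constants depending also on $\alpha$,*

$$\mathcal R(\mathcal D)\asymp\min\{1,\ p/(nh^2)+n^{-2\alpha/(2\alpha+1)}/h\}.$$

The term $(\log p)/n$ in the spectral-norm risk for bandable matrices [Cai, Zhang and Zhou (2010)] has no counterpart here.

## 7. Discussion

Abundance reduces the effect of estimating the weights as well as the effect of estimating $\Gamma$. Proposition 6.1 shows that the factor $h^{-1/2}$ describes this reduction exactly in order.

The lower bounds concern affine reductions. The eigenvalue conditions of Section 6 need only hold after a known linear transformation of $X$, but the optimal estimator uses the class $\mathcal D$ and knowledge of whether $\kappa$ is small. For linear structures on $\Delta^{-1}$, we have not removed the logarithmic gap when $n<C(1+\sigma^2)\log(2p)$.

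## Appendix: Proofs

### A.1. Calibration

Let $Q$ be the orthogonal projection onto the complement of $\operatorname{span}(W^{1/2}\Gamma)$. For a $p\times r$ matrix $U$, put

$$M=U^T\Gamma,\qquad D=W^{-1/2}U-W^{1/2}\Gamma b_1,\qquad \zeta=\frac{\|\rho^{1/2}D\|_F+\|\rho^{1/2}QD\|_F}h.$$

**Lemma A.1.** *Let $U$ be independent of the second half and of $X_N$. On the event that the singular values of $M$ lie in $[h/K_1,K_1h]$,*

$$\mathrm E\big[\min\{1,\|\widetilde R(X_N)-VR_W(X_N)\|^2\}\mid U\big]\le C(\zeta^2+\lambda^2/n),$$

*where $C$ depends also on $K_1$.*

*Proof.* Replacing $X$ by $W^{1/2}X$ and $U$ by $W^{-1/2}U$, we may take $W=I_p$. Condition on $U$. We may assume $\zeta\le1$, so that

$$t:=\|\rho^{1/2}U\|_F/h\le\zeta+C\lambda\le C.$$

Let $R_U(x)=M^+U^T(x-\mu)$. Since $M^+U^T\Gamma=I_d$ and $U^TQ=D^TQ$,

$$R_U(X_N)-R_W(X_N)=M^+D^TQ\varepsilon_N.$$

This has mean square at most $C\zeta^2$.

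Next, $\widehat C=MV^T+U^TN_2$ and $\mathrm E\|U^TN_2\|_F^2=rh^2t^2/n$. Hence $\|U^TN_2\|\le h/(2K_1)$ except with probability at most $Ct^2/n$. When this inequality holds, $\widehat C_d$ has rank $d$, $\|\widehat C_d^+\|\le2K_1/h$, and $\|\widehat C_d-MV^T\|\le2\|U^TN_2\|$.

For matrices of equal rank, $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ [Wedin (1973)]. Therefore $\|\widehat C_d^+-VM^+\|\le C\|U^TN_2\|/h^2$. Finally,

$$\widetilde R(X_N)-VR_U(X_N)=(\widehat C_d^+-VM^+)(M\xi_N+U^T\varepsilon_N)-\widehat C_d^+U^T\bar\varepsilon_2.$$

As $\varepsilon_N$ is independent of $N_2$, the mean square of this expression on the event above is at most $Ct^2(1+t^2)/n\le C(\zeta^2+\lambda^2)/n$. ∎

### A.2. Proof of Proposition 5.1

Again take $W=I_p$, so that $D=S\Gamma b_1+N_1+SN_1$. For $P=I_p$ or $P=Q$,

$$\mathrm E\|\rho^{1/2}PN_1\|_F^2=\frac rn\operatorname{tr}(P\rho P\rho)\le rh^2\psi^2.$$

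Also $\mathrm E\|N_1\|_F^2=rh\bar\kappa^2$. Under either (a) or (b),

$$\|S\Gamma\|_F=O_p(\omega\sqrt h),\qquad\|SN_1\|_F=O_p(\omega\bar\kappa\sqrt h).$$

Thus $\zeta=O_p\{\psi+\lambda\omega(1+\bar\kappa)\}$.

Now $M=b_1^T\Gamma^T\Gamma+D^T\Gamma$, and the first term has singular values in $[h/K^2,K^2h]$. Two parts of the second term satisfy

$$\|\Gamma^TS\Gamma b_1\|=O_p(h\omega),\qquad\|\Gamma^TN_1\|=O_p(h\lambda/\sqrt n).$$

The remaining part, $\|\Gamma^TSN_1\|$, is $O_p(h\omega\bar\kappa)$ under (a). Under (b), conditioning on $S$ shows that it is $O_p(h\omega\lambda/\sqrt n)$. All three are $o_p(h)$.

Lemma A.1 therefore applies with $K_1=2K^2$ and probability tending to one. By the conditional Markov inequality,

$$\min\{1,\|\widetilde R(X_N)-VR_W(X_N)\|\}=O_p(\eta).$$

Since $\eta\to0$, the truncation can be removed. ∎

### A.3. Proof of Proposition 6.1: upper bound

Here $\rho=I_p$, $\lambda^2=1/h$ and $\zeta\le C\|U-\Delta^{-1}\Gamma b_1\|_F/h$. We will take $U=\widehat W\widehat B_1$ with $K^{-1}I_p\le\widehat W\le KI_p$. Then

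$$M=b_1^T\Gamma^T\widehat W\Gamma+N_1^T\widehat W\Gamma,$$

and the first term has singular values between $ch$ and $Ch$. So the event in Lemma A.1 holds if $\|N_1^T\widehat W\Gamma\|\le c_1h$. In particular, it holds if $\|N_1\|_F^2\le c_2h$, for suitable constants $c_1,c_2$. Put $c_0=c_2/(2rK)$.

*Case $\kappa^2\ge c_0$.* Take $\widehat W=I_p$. Since $\mathrm E\|N_1^T\Gamma\|_F^2\le Ch/n$, the event fails with probability at most $C/(nh)$. Moreover,

$$\mathrm E\zeta^2\le C(h+p/n)/h^2\le Cp/(nh^2).$$

*Case $\kappa^2<c_0$.* The variable $\|N_1\|_F^2$ has mean at most $c_2h/2$ and variance at most $Cp/n^2$. The event therefore fails with probability at most $Cp/(nh)^2$.

Orthonormal residual contrasts in the first half give $m=n-r-1$ independent $N(0,\Delta)$ vectors, independent of $\widehat B_1$. Choose a fine finite net of the unit sphere and, at each of its points, a nearly optimal estimator in the definition of $\omega_*(m)$. For each column of $\widehat B_1$, use the net point nearest its direction and rescale by its length. This gives a measurable $U_0$ with

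$$\mathrm E\big[\|U_0-\Delta^{-1}\widehat B_1\|_F^2\mid\widehat B_1\big]\le\{2\omega_*^2(m)+1/n\}\|\widehat B_1\|_F^2.$$

Let $U$ be the Frobenius projection of $U_0$ onto the compact convex set $\{W'\widehat B_1:K^{-1}I_p\le W'\le KI_p\}$. This set contains $\Delta^{-1}\widehat B_1$, so projection does not increase the error. Since $\mathrm E\|\widehat B_1\|_F^2\le Ch$,

$$\mathrm E\zeta^2\le C\Big\{\frac{\omega_*^2(m)+1/n}{h}+\frac p{nh^2}\Big\}.$$

In both cases Lemma A.1 completes the proof. ∎

### A.4. Proof of Proposition 6.1: lower bound

Treat $\beta$, and hence $V$, as known. Multiplying an estimator by $V^T$ gives an estimator $\hat a_0+\widehat A^Tx$ of $R(x)=A^T(x-\mu)$ with no larger error, where $A=\Delta^{-1}\Gamma(\Gamma^T\Delta^{-1}\Gamma)^{-1}$.

Given the data, the error at $X_N$ is a normal vector $T$. Since $\mathrm E\|T\|^4\le3(\mathrm E\|T\|^2)^2$, the Paley–Zygmund inequality gives $\mathrm E\min(1,\|T\|^2)\ge c\min(1,\mathrm E\|T\|^2)$. Using $\xi_N=0$ and $\xi_N=e_1$, the maximum risk is therefore at least $c\mathcal R'$, where $\mathcal R'=\sup\mathrm E\min(1,\ell)$ and

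$$\ell=\|\hat a_0+\widehat A^T\mu\|^2+\|(\widehat A^T\Gamma-I_d)e_1\|^2+\|\Delta^{1/2}(\widehat A-A)\|_F^2.$$

In the first two steps we fix one $\Delta\in\mathcal D$ and change coordinates so that $\Delta=I_p$.

*Step 1: the intercept.* Let $\Gamma=\sqrt h(e_1,\dots,e_d)$ and $\mu=\pm e_1/\sqrt n$. The two data distributions have Kullback–Leibler divergence $4$. Also $A^T\mu=\pm e_1/\sqrt{nh}$ and $\|\hat a_0+A^T\mu\|^2\le2\ell$. The two-point testing bound gives

$$\mathcal R'\ge c/(nh).\tag{A.1}$$

*Step 2: the signal.* We claim that $\mathcal R'\ge c\min\{1,p/(nh^2)\}$. For $p<2d$ this follows from (A.1). Otherwise let $k=p-d\ge p/2$, $\tau^2=\min(1/n,h/k)$ and $\mu=0$. Draw $s$ uniformly from $\{\pm1\}^k$. Give $\Gamma$ the first column

$$\gamma=\tau\sum_{j\le k}s_je_j+(h-k\tau^2)^{1/2}e_{k+1}$$

and remaining columns $\sqrt h\,e_{k+2},\dots,\sqrt h\,e_p$. Then $\Gamma^T\Gamma=hI_d$. If $\hat a$ is the first column of $\widehat A$,

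$$\ell\ge(\hat a^T\gamma-1)^2+\|\hat a-\gamma/h\|^2.$$

The signs are observed in independent normal noise with squared signal-to-noise ratio $\theta=\tau^2\sum_i\xi_{i1}^2\le Kn\tau^2\le K$. Each $\operatorname{sign}(\hat a_j)$ thus differs from $s_j$ with probability at least $c$. Each such error contributes at least $\tau^2/h^2$ to $\ell$, and $k\tau^2/h^2\le1$. Hence

$$\mathcal R'\ge c\min\{k/(nh^2),1/h\}.$$

This proves the claim when $k\le64Knh$.

If $k>64Knh$, then $\tau^2=h/k$ and $\gamma=\tau\sum_js_je_j$. Given the data, the signs are independent, with means $\bar s_j$. For a standard normal $z$,

$$\mathrm E\bar s_j^2=\mathrm E(s_j\bar s_j)=\mathrm E\tanh(\theta+\sqrt\theta z)\le\theta,$$

because $\tanh$ is odd and 1-Lipschitz. Consequently, reading $0/0$ as $0$,

$$\mathrm E\frac{(\hat a^T\gamma)^2}{\|\hat a\|^2}\le\tau^2(\mathrm E\|\bar s\|^2+1)\le\frac{2Knh^2}{k}.$$

With probability at least $1/2$ the ratio is at most $4Knh^2/k$. On that event, either $\hat a^T\gamma\le1/2$, so that $\ell\ge1/4$, or

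$$\|\hat a\|^2\ge k/(16Knh^2)\ge4\|\gamma/h\|^2,$$

so that $\ell\ge k/(64Knh^2)$. The claim follows.

*Step 3: the covariance.* Return to the original coordinates. Fix a unit vector $v$, and let $V_0\in\mathbb R^{p\times d}$ have orthonormal columns, the first being $v$. Given $z_1,\dots,z_{3n}$, apply the estimator to $X_i=\sqrt h\,V_0\xi_i+z_i$, $i\le2n$. Condition (U.1) holds for every $\Delta\in\mathcal D$.

The matrix $A_0=\sqrt hA$ satisfies $\|A_0\|_F\le K^2\sqrt d$. Let $\widehat A_0$ be the projection of $\sqrt h\widehat A$ onto the Frobenius ball of that radius. Then

$$\|\widehat A_0-A_0\|_F^2\le C\min(1,h\ell)\le Ch\min(1,\ell).$$

Now $\Delta^{-1}v=A_0J^{-1}e_1$, where $J=A_0^T\Delta A_0=(V_0^T\Delta^{-1}V_0)^{-1}$ has eigenvalues in $[K^{-1},K]$. Let $\widehat J$ be $n^{-1}\sum_{i>2n}\widehat A_0^Tz_iz_i^T\widehat A_0$ with its eigenvalues clipped to this interval. Clipping is a Frobenius projection onto a convex set containing $J$, so $\mathrm E\|\widehat J-J\|_F^2\le C(h\mathcal R'+1/n)$.

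The estimator $\widehat A_0\widehat J^{-1}e_1$ of $\Delta^{-1}v$ satisfies a bound of the same form. As $v$ was arbitrary,

$$\omega_*^2(3n)\le C(h\mathcal R'+1/n)\le Ch\mathcal R',$$

by (A.1). The three steps together prove the lower bound. ∎

### A.5. Proof of Lemma 6.1

We use the following inequality. It is due to Cordero-Erausquin (2019, Theorem 4) on $\mathbb R^q$, and is Lemma 2.3 of Akbas and Sra (2026) on convex domains.

> Let $\mathcal W$ be a smooth integrable function on an open convex subset of $\mathbb R^q$, with positive definite matrix values. Put $\Lambda_{ij}(\mathcal W)=(\partial_i\mathcal W)\mathcal W^{-1}\partial_j\mathcal W-\partial_{ij}\mathcal W$. Suppose that $\sum_{i,j}u_i^T\Lambda_{ij}(\mathcal W)u_j\ge\sum_iu_i^T\mathcal Wu_i$ at every point, for all vectors $u_i$. Then every $C^1$ vector function $F$ with $\int F^T\mathcal WF<\infty$ satisfies
> $$\int F^T\mathcal WF-\Big(\int\mathcal WF\Big)^T\Big(\int\mathcal W\Big)^{-1}\int\mathcal WF\le\sum_i\int(\partial_iF)^T\mathcal W\,\partial_iF.\tag{A.2}$$

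For $0\le t\le1$, let $A_j=tL_j/(6\sigma)$ and $Z=\sum_jx_jA_j$, so that $\sum_jA_j^2\le I/36$. Let $x$ have density proportional to $e^{-\varphi}$ on $\{\|Z\|<1\}$, where

$$\varphi=\|x\|^2/2-4\log\det(I-Z)-4\log\det(I+Z).$$

At $t=1$, $Z$ has density $\pi$. Put $G=(I-Z)^{-1}$, $g=G\otimes G$ and $B_j=G^{1/2}A_jG^{1/2}$. The Hessian of $\varphi$ is at least $I_q+4[\operatorname{tr}(B_iB_j)]_{i,j}$.

*Step 1: curvature.* The weight $\mathcal W=e^{-\varphi}g$ is integrable because $\|G\|\det(I-Z^2)\le2$. Differentiation gives

$$e^{\varphi}\Lambda_{ij}(\mathcal W)=(\partial_{ij}\varphi)g-GA_jGA_iG\otimes G-G\otimes GA_jGA_iG.$$

For any vectors $y_i\in\mathbb R^p$, set $T_{abc}=\sum_i(B_i)_{ab}(y_i)_c$. By Cauchy–Schwarz,

$$\sum_{i,j}y_i^TB_jB_iy_j=\sum_{a,b,c}T_{abc}T_{bca}\le\sum_{a,b,c}T_{abc}^2=\sum_{i,j}\operatorname{tr}(B_iB_j)y_i^Ty_j.$$

Apply this to the vectors $g^{1/2}u_i$, holding one Kronecker index fixed and then summing over it. Each of the two negative terms contributes at least $-\sum_{i,j}\operatorname{tr}(B_iB_j)u_i^Tgu_j$. The Hessian of $\varphi$ absorbs both, so (A.2) applies.

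*Step 2: the mean of $g$.* Take $F=g^{-1}u$ in (A.2), for an arbitrary constant vector $u$. This yields

$$\mathrm Eg^{-1}-(\mathrm Eg)^{-1}\le\sum_j\mathrm E\{(\partial_jg^{-1})g(\partial_jg^{-1})\}.$$

Here $-\partial_jg^{-1}=A_j\otimes(I-Z)+(I-Z)\otimes A_j$. Since $I-Z\le2I$, the right side is at most

$$2\sum_j\mathrm E\{A_jGA_j\otimes(I-Z)+(I-Z)\otimes A_jGA_j\}\le\frac{8\|\mathrm EG\|}{36}I.$$

By symmetry $\mathrm Ex=0$, and the scalar case of (A.2) gives $\operatorname{var}(x)\le I_q$. Hence $\mathrm EZ^2\le I/36$. As $2Z\otimes Z\ge-Z^2\otimes I-I\otimes Z^2$, we have $\mathrm Eg^{-1}=I+\mathrm E(Z\otimes Z)\ge(35/36)I$. Therefore

$$(\mathrm Eg)^{-1}\ge\frac{35-8\|\mathrm EG\|}{36}I.$$

Jensen's inequality for $(u^TGu)^2=(u\otimes u)^Tg(u\otimes u)$ gives $\|\mathrm EG\|^2\le\|\mathrm Eg\|$. Thus $\|\mathrm Eg\|\le4$ implies $\|\mathrm Eg\|\le36/19<2$. By dominated convergence $\mathrm Eg$ is continuous in $t$, and it equals $I$ at $t=0$. It follows that $\|\mathrm Eg\|\le2$ at $t=1$.

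*Step 3: information.* The density $\pi$ vanishes to fourth order at the boundary, so it is $C^2$ on $\mathcal L$ with compact support. Integration by parts and the symmetry $Z\mapsto-Z$ give

$$\int\frac{(\partial_H\pi)^2}{\pi}=\mathrm E(-\partial_H^2\log\pi)=36\sigma^2\|H\|_F^2+8\,\mathrm E\operatorname{tr}(GHGH).$$

The last expectation is $\operatorname{vec}(H)^T(\mathrm Eg)\operatorname{vec}(H)\le2\|H\|_F^2$. ∎

### A.6. Proof of Proposition 6.2

By Proposition 6.1 it suffices to bound $\omega_*^2(m)$ for $m\asymp n$, up to an additive term of order $1/m$. The case $\mathcal L=\{0\}$ is immediate.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{p\times p}$ onto $\mathcal L$. For a unit vector $v$, put $H_k=\sum_j(e_k^TL_jv)L_j$. Then $e_k^TZv=\langle H_k,Z\rangle$ for $Z\in\mathcal L$, and

$$\sum_k\|H_k\|_F^2=\sum_j\|L_jv\|^2\le\sigma^2,$$

with equality at a top eigenvector of $\sum_jL_j^2$. Hence every random $Z\in\mathcal L$ satisfies

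$$\|\mathrm EZ^2\|\le\sigma^2\sup_{H\in\mathcal L,\ \|H\|_F=1}\mathrm E\langle H,Z\rangle^2.\tag{A.3}$$

*Lower bound.* Take $v$ to be that eigenvector. Let $\delta_0=\min(\delta,1)/10$ and $\Theta=\delta_0Z$ with $Z\sim\pi$. Set $\Delta=I+\Theta$ for $\mathcal D_+$, and $\Delta=(I+\Theta)^{-1}$ for $\mathcal D_-$. These matrices belong to the respective classes.

Write $u(\Theta)=\Delta^{-1}v$. The sum $\sum_k\partial_{H_k}u_k$ equals $\sigma^2$ for $\mathcal D_-$. For $\mathcal D_+$ it equals $-\sum_jv^TL_j\Delta^{-1}L_j\Delta^{-1}v$. This is at most $-3\sigma^2/4$, because $\|\Delta^{-1}-I\|\le1/9$ and

$$\Big|\sum_jv^TL_jBL_jy\Big|\le\sigma^2\|B\|\|y\|$$

for every matrix $B$ and vector $y$.

In both models, one observation has Fisher information at most $\|H\|_F^2$ in direction $H$. Let $P$ be the joint density of $\Theta$ and the data. Integration by parts gives

$$\mathrm E\sum_k(\hat u_k-u_k)\,\partial_{H_k}\log P=\mathrm E\sum_k\partial_{H_k}u_k.$$

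The prior and likelihood scores are uncorrelated. Cauchy–Schwarz and Lemma 6.1 therefore give the van Trees bound [Gill and Levit (1995)]

$$\omega_*^2(m)\ge\frac{(9/16)\sigma^2}{m+(36\sigma^2+16)/\delta_0^2}.\tag{A.4}$$

For $\sigma^2\ge1/2$ this is at least $c\min(\delta^2,\sigma^2/m)$. For smaller $\sigma^2$, that minimum is absorbed by $1/m$.

*Upper bound for $\mathcal D_+$.* In either class, $\hat u=v$ has squared error at most $\delta^2$. For the other term, let

$$\check\Delta=I+\Pi\Big(m^{-1}\sum_iz_iz_i^T-I\Big).$$

For any $\Delta$ with eigenvalues in $[K^{-1},K]$, we have $\operatorname{var}(z_i^THz_i)\le2K^2\|H\|_F^2$. So (A.3) gives

$$\|\mathrm E(\check\Delta-\Delta)^2\|\le\|\mathrm E\check\Delta-\Delta\|^2+2K^2\sigma^2/m.$$

Fix a smooth, compactly supported function $\phi(x)=\int e^{itx}\hat\phi(t)\,dt$ that equals $1/x$ on $[K^{-1},K]$. In the identity

$$e^{it\check\Delta}-e^{it\Delta}=i\int_0^te^{is\check\Delta}(\check\Delta-\Delta)e^{i(t-s)\Delta}\,ds,$$

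both outer factors are unitary and the right one is nonstochastic. Minkowski's inequality and $\int|t\hat\phi(t)|\,dt<\infty$ now yield

$$\mathrm E\|\phi(\check\Delta)v-\Delta^{-1}v\|^2\le C\{\|\mathrm E\check\Delta-\Delta\|^2+\sigma^2/m\}.\tag{A.5}$$

The bias vanishes on $\mathcal D_+$, which proves (6.1).

*Upper bound for $\mathcal D_-$.* We solve the score matching equation [Forbes and Lauritzen (2015)] by stochastic approximation. Set $\Omega_1=I$ and

$$\Omega_{t+1}=\Omega_t-a_t\Pi(z_tz_t^T\Omega_t-I),\qquad 0<a_t\le a_0:=\{4K^3(1+\sigma^2)\}^{-1}.$$

The errors $Z_t=\Omega_t-\Delta^{-1}$ lie in $\mathcal L$ and satisfy

$$Z_{t+1}=Z_t-a_t\Pi(\Delta Z_t)-a_t\Pi\{(z_tz_t^T-\Delta)\Omega_t\}.$$

The map $H\mapsto\Pi(\Delta H)$ is self-adjoint on $\mathcal L$, with spectrum in $[K^{-1},K]$. Given the past, $\langle H,(z_tz_t^T-\Delta)\Omega_t\rangle$ has mean zero and variance at most $2K^2\|\Omega_tH\|_F^2$.

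Let $w_t$ be the supremum in (A.3) for $Z_t$. Then $\|\mathrm E\Omega_t^2\|\le2(K^2+\sigma^2w_t)$, and

$$w_{t+1}\le(1-a_t/K)^2w_t+4K^2a_t^2(K^2+\sigma^2w_t)\le(1-a_t/K)w_t+4K^4a_t^2.$$

Use $a_t=a_0$ for the first $\lceil m/2\rceil$ steps. Since $w_1\le K^2p$ and $\sigma^2\le p$, this brings $w_t$ below $8K^5a_0$ when $m\ge C(1+\sigma^2)\log(2p)$.

Then use steps $2K/l$ for $l=l_0,l_0+1,\dots$, where $l_0=2K/a_0$. The bound $16K^6/l$ holds at $l_0$, and it propagates because $(l-1)/l^2\le1/(l+1)$. Thus $w_{m+1}\le C/m$, and (A.3) gives

$$\mathrm E\|\Omega_{m+1}v-\Delta^{-1}v\|^2\le C\sigma^2/m.$$

For smaller $m$ we have $\delta^2\le C(1+\sigma^2)\log(2p)/m$, so $\hat u=v$ gives the stated bound with the extra logarithm. ∎

### A.7. The examples and Corollary 6.1

For a graph, use the basis consisting of $e_ie_i^T$ and, for each edge, $(e_ie_j^T+e_je_i^T)/\sqrt2$. The sum of their squares is diagonal, with entries $1+\deg(i)/2$. This covers the diagonal and unrestricted cases too.

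For Toeplitz matrices, use $I/\sqrt p$ and $T_j/\sqrt{2(p-j)}$, $1\le j<p$, where $T_j$ has ones on the two $j$th off-diagonals. Since $\|T_j\|\le2$ and $\|T_je_1\|=1$, we obtain $\tfrac12\log p\le\sigma^2\le3+2\log p$.

For the corollary, let $m\le3n$ and let $k$ be the largest power of $2$ not exceeding $m^{1/(2\alpha+1)}$. Applying (A.5) to the $k$-banded matrices gives

$$\omega_*^2(m)\le C(k^{-2\alpha}+k/m).$$

Conversely, let $\mathcal L$ consist of the symmetric matrices supported on $k<|i-j|\le2k$. The class contains $\mathcal D_+(\mathcal L,k^{-\alpha})$, and $\sigma^2\ge k/2$ because $p>2k$. By (A.4), $\omega_*^2(m)\ge c\min(k^{-2\alpha},k/m)$. Hence $\omega_*^2(m)\asymp m^{-2\alpha/(2\alpha+1)}$, and Proposition 6.1 applies. ∎

## References

Akbas, E. and Sra, S. (2026). A proof of the Matrix Spencer conjecture. arXiv:2608.28816.

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* **1** 135–141.

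Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* **13** 225–235.

Bansal, N. and Kook, Y. (2026). A simpler proof of the Matrix Spencer theorem. arXiv:2609.16100.

Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *Ann. Statist.* **51** 1232–1257.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38** 2118–2144.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statist. Sci.* **22** 1–26.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47** 884–908.

Cook, R. D., Forzani, L. and Rothman, A. J. (2012). Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *Ann. Statist.* **40** 353–384.

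Cook, R. D., Forzani, L. and Rothman, A. J. (2013). Prediction in abundant high-dimensional linear regression. *Electron. J. Stat.* **7** 3059–3088.

Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.* **351** 96–116.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36** 2605–2637.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra Appl.* **473** 261–283.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Kereta, Ž. and Klock, T. (2021). Estimating covariance and precision matrices along subspaces. *Electron. J. Stat.* **15** 554–588.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

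Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* **13** 217–232.
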